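# Forgetting in Space: When State Space Neural Operators Need Damping

Claude

*Autonomous unpublished manuscript*

## Abstract

State space neural operators (SS-NOs) add two tunable mechanisms to the Fourier neural operator: *damping* and *frequency*. Both architectures are universal, so universality cannot tell us what either mechanism contributes. We answer this question for one-dimensional dissipative conservation laws, a class that contains the Burgers and Kuramoto–Sivashinsky equations. With damping, every such solution operator can be approximated to accuracy $\epsilon$, on inputs of finite smoothness, by an SS-NO of size polylogarithmic in $1/\epsilon$. Without damping, this is possible **if and only if the equation is linear or is Burgers' equation**. Every other equation requires size $\epsilon^{-c}$, at any depth and with any frequencies. Learnable frequencies, by contrast, change the size by at most a polynomial. The lower bound rests on a form of Landauer's principle for deep bidirectional networks: information passed between neighbouring regions must be either stored in the state or erased by damping. At fixed accuracy, the same principle gives a sharp linear law in the length of the domain.

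## 1 Introduction

The SS-NO of Koren and Lanthaler (2026) replaces the Fourier kernels of the FNO (Li et al., 2021) by sums of terms $e^{-\rho|x|}e^{i\omega x}$, evaluated by forward and backward scans. Its authors attribute its parameter efficiency to the learned damping rates $\rho$ and frequencies $\omega$. Their experiments suggest that the two are not equally important. On a Kuramoto–Sivashinsky (KS) benchmark with 16 states, freezing the frequencies raises the error from $0.0115$ to $0.0131$, while removing the damping raises it to $0.0198$. Models with fewer states, and models trained on harder problems, learn stronger damping.

The available theory does not account for this. An undamped scan already sees the whole domain, so it satisfies their "full field of view" criterion for universality. Damped kernels form a larger family than undamped ones, but this says little about deep networks. A network with nonlinear layers and a positional input might build for itself whatever its kernels lack.

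We show that it can build frequencies, and that it cannot cheaply build damping. The scans of all layers together form one differential equation in the space variable. Without damping this equation preserves volume, so its state cannot forget. Each time the network passes a piece of information from one location to the next, it must keep that information until the end of the domain. The costs at different locations therefore *add up*. Our results are as follows.

- **A sharp criterion** (Theorem 4.1). For dissipative conservation laws, damping gives an exponential saving in size exactly when the equation is neither linear nor Burgers' equation. In particular, it does so for KS.
- **A limit on forgetting** (Theorem 4.2). One inequality constrains networks of any depth, with scans in both directions and arbitrary pointwise layers.
- **A sharp law for large domains** (Theorem 4.3). At fixed accuracy, state capacity plus total damping must grow linearly with the domain, and linear growth suffices. A related bound holds on grids in every dimension (Proposition 4.4).
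- **Frequencies are removable** at polynomial cost (Proposition 4.5).

## 2 Related Work

### 2.1 Neural Operators

A single spatial average suffices for universality (Lanthaler et al., 2023), and Koren and Lanthaler (2026) give a criterion for general convolutional architectures. Bendahi et al. (2026) study the stability and discretization error of SS-NOs. Quantitative bounds for FNOs have been obtained by emulating spectral methods (Kovachki et al., 2021; Chandramoorthy et al., 2026).

Furuya et al. (2025) emulate Picard iteration for parabolic equations and obtain small depth, with a separate rank parameter for the nonlocal layers. Our upper bound also uses Picard iteration, and it counts every parameter. It draws on geometric time meshes (Schötzau and Schwab, 2000) and on classical rational expansions (see Weideman, 1995).

The lower bounds of Lanthaler and Stuart (2023) concern worst-case operators in a smoothness class. Those of Schaeffer (2026) concern families of semilinear equations, with parameters depending continuously on the equation. Ours apply to a single fixed equation. To our knowledge, no separation between deep damped and undamped neural operators was previously known.

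### 2.2 State Space Models and Reversible Computation

The scans considered here derive from S4D (Gu et al., 2022). Lower bounds for such models usually count the information crossing one cut of the input (e.g., Jelassi et al., 2024). That argument treats damped and undamped states alike. Jing et al. (2019) observed that norm-preserving recurrences have difficulty forgetting, and Tong et al. (2026) show that decay is needed in a particular retrieval model. Ran-Milo et al. (2024) prove that complex eigenvalues help a *linear* state space model. Proposition 4.5 limits that advantage once depth and a positional input are available.

The idea that erasing information requires contracting phase space is due to Landauer (1961). The closest precursors of our argument are the results that a one-way reversible or quantum automaton needs many states to recall its last letter (Kondacs and Watrous, 1997; Ambainis et al., 2002). We extend this idea to deep bidirectional networks with real states, and combine it with the splicing of crossing sequences (Hennie, 1965). The algebraic condition that singles out Burgers' equation is a complex-frequency analogue of the integrability test of Zakharov and Schulman (1980).

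## 3 Methodology

### 3.1 Problem Formulation

On $[0,X]$, with $X\ge1$ and periodic boundary conditions, we consider

$$
\partial_t u+P(\partial_x)u+\partial_x f(u)=0. \tag{1}
$$

Here $P$ and $f$ are real polynomials, $P(0)=0$, and

$$
\lambda(k):=P(ik)=\nu k^{2m}+\text{lower-order terms},\qquad \nu>0,\quad m\ge1 .
$$

If $m=1$ and $\deg f=2$, then (1) is Burgers' equation after an affine change of $u$. The KS equation $u_t+uu_x+u_{xx}+\nu u_{xxxx}=0$ has $m=2$ and $\deg f=2$.

Fix $T>0$, an integer $s\ge1$ and a bound $U\ge1$. Let $\mathcal K$ be the set of periodic $u_0$ with $\|u_0\|_{C^s}\le1$ whose solution exists on $[0,T]$ and satisfies $|u|\le U$. For Burgers and KS on a fixed domain, $\mathcal K$ is the whole unit ball once $U$ is large. The target is $\mathcal G(u_0)=u(T)$, and the **error** of a model $\Psi$ is

$$
\sup_{u\in\mathcal K}\|\Psi(u)-\mathcal G(u)\|_\infty .
$$

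Constants $c,C>0$ may depend on $P,f,T,s,U$ and the activation function. Throughout, $0<\epsilon<1/2$.

### 3.2 Spatial State Space Layers

An **SS-NO** consists of a shallow pointwise lifting of $(u(x),x)$, a stack of hidden layers, and a shallow pointwise projection. The hidden layers are

$$
v\mapsto\sigma\Big(Wv(x)+b+\int_0^X(\kappa_++\kappa_-)(x-y)\,v(y)\,dy\Big),
\qquad
\kappa_\pm(x)=1_{\pm x\ge0}\operatorname{Re}\sum_k e^{(-\rho_k+i\omega_k)|x|}C_kB_k^T .
$$

The activation $\sigma$ is Lipschitz, $\rho_k\ge0$, and each direction has its own parameters. The model is **undamped** if all $\rho_k=0$, and **frequency-free** if all $\omega_k=0$. Every FNO is an undamped SS-NO.

The **size** is the least $S\ge2$ such that there are at most $S$ parameters, each of modulus at most $2^S$. An exponential bound on the weights is customary (Kovachki et al., 2024). Remark 1 explains why some bound is needed.

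### 3.3 Scan Networks and Their Budget

Our lower bounds hold for a much larger class.

**Definition.** A **scan network** computes $v_0(x)=F_0(x,u(x))$ and, for $\ell=1,\dots,L$,

$$
\pm z_\ell'(x)=A_\ell\big(x,v_{\ell-1}(x)\big)z_\ell(x)+B_\ell v_{\ell-1}(x),
\qquad
v_\ell(x)=F_\ell\big(x,v_{\ell-1}(x),z_\ell(x)\big). \tag{2}
$$

A forward layer has the sign $+$ and $z_\ell(0)=0$. A backward layer has the sign $-$ and $z_\ell(X)=0$. The maps $A_\ell$ and $F_\ell$ are arbitrary continuous functions, and $\Psi(u)=v_L$.

An SS-NO layer is a pair of such layers. The definition also allows residual connections, input-dependent transitions and arbitrary positional encodings. A global integral is the sum of a forward and a backward scan with $A_\ell=0$, so linear attention is included too.

We attach three quantities to a scan network.

- The **state dimension** $n$ is the real dimension of $Z=(z_1,\dots,z_L)$.
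- The **total damping** is $D=X\sum_\ell\sup(-\operatorname{tr}A_\ell)_+$. For an SS-NO, $D=2X\sum\rho_k$, summed over all layers and both directions.
- The **gain** $\Lambda$ measures dynamic range. Let $Z^\zeta$ and $\Psi^\zeta$ be the state and output when the scans start from the blocks of $\zeta\in\mathbb R^n$ instead of from zero. Then $\Lambda\in[2,\infty]$ is the least number such that, whenever $\|u\|_\infty\le1$ and $|\zeta|_\infty\le1$,

$$
\sup_x|Z^\zeta(x)|_\infty\le\Lambda,\qquad \|\Psi^\zeta(u)-\Psi(u)\|_\infty\le\Lambda|\zeta|_\infty .
$$

**Definition.** The **budget** of a scan network at accuracy $\epsilon$ is

$$
\mathcal B_\epsilon=\underbrace{n\log(\Lambda/\epsilon)}_{\text{storage}}+\underbrace{D}_{\text{erasure}} .
$$

An SS-NO of size $S$ has $n\le2S$ and at most $S$ layers. Since $\rho_k\ge0$, each layer multiplies bounds and Lipschitz constants by at most $X2^{CS}$. Hence

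$$
\mathcal B_\epsilon\le CS^2\big(S+\log(X/\epsilon)\big)+D. \tag{3}
$$

## 4 Theory

### 4.1 A Sharp Criterion for the Necessity of Damping

**Theorem 4.1.** *Fix $X$, and allow constants to depend on it.*

*(a) For every equation (1), there is a frequency-free ReLU SS-NO with error at most $\epsilon$ and size at most $C\log^C(1/\epsilon)$.*

*(b) If $\deg f\le1$, or if $m=1$ and $\deg f=2$, this SS-NO can be chosen undamped.*

*(c) In every other case, for all sufficiently small $\epsilon$, every scan network with error at most $\epsilon$ satisfies*

$$
\mathcal B_\epsilon\ge c\,\epsilon^{-\gamma},\qquad
\gamma=\begin{cases}1/(3s+4m),&\deg f=2,\\ 1/(3s+2m+1),&\deg f\ge3.\end{cases}
$$

By (3), an undamped SS-NO in case (c) has size at least $c\epsilon^{-\gamma/3}$. An SS-NO of polylogarithmic size has total damping at least $c\epsilon^{-\gamma}$. For KS, $\gamma=1/(3s+8)$. The required sizes compare as follows.

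| Equation | Damping only | Frequency only |
|---|---|---|
| Linear, or Burgers | $\operatorname{polylog}(1/\epsilon)$ | $\operatorname{polylog}(1/\epsilon)$ |
| KS, and every other equation (1) | $\operatorname{polylog}(1/\epsilon)$ | at least $c\epsilon^{-\gamma/3}$ |

Parts (a) and (b) are proved in Appendix B, and part (c) in Appendix C.

### 4.2 A Limit on Forgetting

Divide the domain into $N$ cells by points $0=x_0<\dots<x_N=X$. A **cell family** is a collection of continuous functions $u_b$, indexed by $b\in\{0,1\}^N$, such that $\|u_b\|_\infty\le1$ and the restriction of $u_b$ to $[x_{j-1},x_j]$ depends only on $b_j$.

**Theorem 4.2.** *Let $\Psi$ be a scan network, and consider a cell family with $N>6\mathcal B_\epsilon+1$. There are an index $1\le j<N$, words $\alpha,\alpha'\in\{0,1\}^j$ with different last letters, and words $\beta,\beta'\in\{0,1\}^{N-j}$ with different first letters, such that*

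$$
\begin{aligned}
|\Psi(u_{\alpha\beta})-\Psi(u_{\alpha'\beta})|\le2\epsilon,\quad |\Psi(u_{\alpha\beta'})-\Psi(u_{\alpha'\beta'})|\le2\epsilon&\qquad\text{on }[x_j,X],\\
|\Psi(u_{\alpha\beta})-\Psi(u_{\alpha\beta'})|\le2\epsilon,\quad |\Psi(u_{\alpha'\beta})-\Psi(u_{\alpha'\beta'})|\le2\epsilon&\qquad\text{on }[0,x_j].
\end{aligned}
$$

On these four inputs, the two sides of the cut ignore each other, although the inputs differ in the cells *adjacent* to the cut. A network with a small budget can thus have a full field of view and still fail to see its nearest neighbour. The proof is in Appendix A.

**Remark 1.** Storage and erasure can be traded against each other. Let $\chi_0,\dots,\chi_q$ be the hat functions at the nodes $y_j=jX/q$. Then

$$
\int_0^xe^{-\rho(x-y)}v(y)\,dy=\sum_{j=0}^q e^{\rho\min(y_j-x,\,X/q)}\int_0^x\chi_j(y)\,e^{\rho(y-y_j)}v(y)\,dy .
$$

One state with total damping $\rho X$ can therefore be replaced by $q+1$ undamped states with multipliers of size at most $e^{\rho X/q}$. In particular, the gain cannot be dropped from the budget.

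### 4.3 Large Domains and Fine Grids

The next result shows that damping matters at fixed accuracy too. It applies to every equation (1), including Burgers' equation.

**Theorem 4.3.** *The following hold with constants independent of $X$.*

*(a) There is a frequency-free ReLU SS-NO with error at most $\epsilon$, size at most $C\log^C(X/\epsilon)$ and total damping at most $CX\epsilon^{-C}$.*

*(b) There is $\epsilon_0>0$ such that, for all large $X$, every scan network with error at most $\epsilon_0$ has $\mathcal B_{\epsilon_0}\ge cX$.*

By (3), the least possible budget at accuracy $\epsilon_0$ is of order exactly $X$. An undamped model must supply all of it as storage, while a damped model needs only polylogarithmically many parameters. This agrees qualitatively with the observation that models with fewer states learn stronger damping.

There is also a discrete statement in every dimension. On the grid $\{1,\dots,N\}^d$, let each layer run a recurrence $z_i=\bar A_\ell z_{i\mp1}+B_\ell v_i$ along all lines parallel to one axis, with $\bar A_\ell$ invertible. It then applies a continuous pointwise map of the position, $v_i$ and $z_i$. Let $n$ be the sum of the layers' state dimensions, and put $D=N\sum_\ell(-\log|\det\bar A_\ell|)_+$. Define the gain as before, with a separate initial state on each line.

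**Proposition 4.4.** *If such a network shifts every binary image by one pixel, with error at most $1/8$, then $\mathcal B_{1/8}\ge(N-1)/3$.*

A single damped state performs this shift. If $z_i=u_i+z_{i-1}/9$, then $9(z_i-u_i)$ is within $1/8$ of $u_{i-1}$.

### 4.4 The Role of Frequencies

**Proposition 4.5.** *For every ReLU SS-NO of size $S$, there is a frequency-free ReLU SS-NO of size at most $C(S+\log(X/\epsilon))^C$ that uses the same damping rates and agrees with it to within $\epsilon$ whenever $\|u\|_\infty\le1$.*

## 5 Conclusion and Future Work

The two mechanisms of the SS-NO play different roles. Pointwise layers can reproduce frequencies at polynomial cost. Replacing damping can cost exponentially more, and among the equations (1) it does so unless the equation is linear or is linearized by the Cole–Hopf transformation. Natural next questions are the optimal exponent in Theorem 4.1(c) and the corresponding classification for systems of equations.

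## Appendix A: The Limit on Forgetting

### A.1 Intuitive Explanation

Start the scans from a tiny box of initial states, too small to affect the output. Each of the $2^N$ inputs carries this box to a set of final states, shrinking its volume by a factor of at most $e^{D}$. These sets lie in a bounded region, so they overlap heavily. Two runs with the same final state can be traced backwards together until their inputs first differ. The overlap is so heavy that this happens at most cuts, from both directions.

### A.2 Proof of Theorem 4.2

Put $\delta=\epsilon/\Lambda$ and $Q=[-\delta,\delta]^n$. A *run* is a pair $(b,\zeta)\in\{0,1\}^N\times Q$. Its output $\Psi^\zeta(u_b)$ is within $\epsilon$ of $\Psi(u_b)$.

**Runs are reversible.** By (2), $v_\ell(x)$ is a function of $x$, $u(x)$ and $z_1(x),\dots,z_\ell(x)$. Given the earlier layers, $z_\ell$ solves a linear differential equation with continuous coefficients. Induction on $\ell$ gives the following.

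> (R) If two runs have the same input on a closed interval, and the same state $Z$ at one point of it, then they have the same state and output on the whole interval.

**Volume.** Let $\Phi_b(\zeta)=Z^\zeta(X)$ be the final state for the input $u_b$. This map is continuous. Its $\ell$-th block depends only on $\zeta_1,\dots,\zeta_\ell$ and is affine in $\zeta_\ell$. For a backward layer, this block equals $\zeta_\ell$. For a forward layer, Liouville's formula shows that its linear part has determinant $\exp\int_0^X\operatorname{tr}A_\ell$. Integrating successively in $\zeta_L,\dots,\zeta_1$, we obtain

$$
\int_{\mathbb R^n}g(\Phi_b(\zeta))\,d\zeta\le e^{D}\int_{\mathbb R^n}g(z)\,dz\qquad\text{for all Borel }g\ge0. \tag{4}
$$

Moreover, $\Phi_b(Q)$ is a compact subset of $[-\Lambda,\Lambda]^n$.

**Few letters are forced.** Let $\mathcal W_z=\{b:z\in\Phi_b(Q)\}$. For $b\in\mathcal W_z$, call position $j$ *forced from the right* if every word in $\mathcal W_z$ that agrees with $b$ at all positions greater than $j$ also agrees with it at $j$. Let $Y(b,z)$ be the number of such positions.

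If $\mathcal W_z$ is nonempty, generate one of its words from right to left, tossing a fair coin whenever both letters are possible. The word $b$ then has probability $2^{Y(b,z)-N}$. Hence

$$
\sum_{b\in\mathcal W_z}2^{Y(b,z)}\le2^N .
$$

For a uniformly random run, write $Y=Y(b,\Phi_b(\zeta))$. By (4),

$$
\mathbb E\,2^{Y}\le\frac{e^D}{2^N(2\delta)^n}\int_{[-\Lambda,\Lambda]^n}\sum_{b\in\mathcal W_z}2^{Y(b,z)}\,dz\le e^D\Big(\frac{\Lambda^2}{\epsilon}\Big)^n\le e^{2\mathcal B_\epsilon}. \tag{5}
$$

Jensen's inequality gives $\mathbb EY\le3\mathcal B_\epsilon$.

Define *forced from the left* symmetrically, using $Z^\zeta(0)$ and prefixes. The number $Y'$ of such positions also has mean at most $3\mathcal B_\epsilon$. Some run $(b,\zeta)$ therefore has $Y+Y'<N-1$. For this run there is $j<N$ such that $j$ is not forced from the right and $j+1$ is not forced from the left.

**Splicing.** Write $b=\alpha\beta$ with $\alpha$ of length $j$. By the choice of $j$, there are two further runs:

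- a run $(\alpha'\beta,\zeta')$ with the same state at $X$, where $\alpha'$ and $\alpha$ have different last letters;
- a run $(\alpha\beta',\zeta'')$ with the same state at $0$, where $\beta'$ and $\beta$ have different first letters.

By (R), the first agrees with $(b,\zeta)$ on $[x_j,X]$, and the second agrees with it on $[0,x_j]$. All three have the same state at $x_j$.

Join the trajectory of $(\alpha'\beta,\zeta')$ on $[0,x_j]$ to that of $(\alpha\beta',\zeta'')$ on $[x_j,X]$. The result solves (2) for the input $u_{\alpha'\beta'}$. Its forward layers start from blocks of $\zeta'$, and its backward layers from blocks of $\zeta''$. Since $Q$ is a box, it is again the trajectory of a run.

The outputs of these four runs agree exactly, in the pairs and on the intervals stated in the theorem. Returning to zero initial states changes each output by at most $\epsilon$. ∎

### A.3 Proof of Proposition 4.4

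We may assume that the shift is forward along the first axis. Call a set of pixels with the same first coordinate a *slice*. Scans along other axes act within slices, and we leave their initial states at zero. The remaining states have total dimension $n'=nN^{d-1}$. Start them in $[-\delta,\delta]^{n'}$, with $\delta=1/(8\Lambda)$. The output error is then at most $1/4$.

Suppose we know the input on slice $i$ and the states crossing its right boundary. Since each $\bar A_\ell$ is invertible, we can compute, layer by layer, the output on this slice and the states crossing its left boundary. Rounding the output gives the input on slice $i-1$. Thus the states at the right end of the grid, together with the last slice, determine the whole input.

Each value of these states is consequently compatible with at most $2^{N^{d-1}}$ inputs. The determinant argument for (4) applies with $DN^{d-1}$ in place of $D$, and gives

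$$
2^{N^d}(2\delta)^{n'}\le e^{DN^{d-1}}\,2^{N^{d-1}}(2\Lambda)^{n'} .
$$

Hence $(N-1)\log2\le2\mathcal B_{1/8}$. ∎

### A.4 Proof of Theorem 4.3(b)

Write $P=P(\partial_x)$. For bounded $|t|>0$ with $|\arg t|\le\pi/4$, we have

$$
\|\partial_x^je^{-tP}\|_{L^\infty\to L^\infty}\le C_j|t|^{-j/2m}, \tag{6}
$$

uniformly in $X$. Indeed, after rescaling $k$ by $|t|^{-1/2m}$, the symbols $e^{-t\lambda(k)}$ form a bounded set of Schwartz functions. Periodization does not increase the $L^1$ norm of a kernel. We use the mild form of (1),

$$
u=e^{-tP}u_0+\mathcal D[f(u)],\qquad \mathcal D[w](t)=-\int_0^t\partial_xe^{-(t-t')P}w(t')\,dt' . \tag{7}
$$

Absorb $f'(0)\partial_x$ into $P$. By (6) and contraction, data with $\|u_0\|_\infty\le a$, for small $a$, have solutions of size $O(a)$ on $[0,T]$. They satisfy $\|u(T)-e^{-TP}u_0\|_\infty\le Ca^2$.

Take a nonzero $\varphi\in C_c^\infty(-1,0)$ with $\|\varphi\|_{C^s}\le1$. On the real line, $g=e^{-TP}\varphi$ is a nonzero real-analytic Schwartz function. Choose $y\in(0,1)$ with $g(y)\ne0$. For a constant $R\ge2$, set

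$$
N=\lfloor X/R\rfloor,\qquad x_j=jX/N,\qquad u_b(x)=a\sum_{j=1}^Nb_j\varphi(x-x_j).
$$

This is a cell family in $\mathcal K$. If $b_j\ne b_j'$ and $j<N$, then

$$
|\mathcal G(u_b)-\mathcal G(u_{b'})|(x_j+y)\ge a|g(y)|-a\sum_{i\ne0}|g(y+iX/N)|-Ca^2\ge\tfrac12a|g(y)|,
$$

provided $R$ is large and $a$ is small. Put $\epsilon_0=a|g(y)|/10$. If $N>6\mathcal B_{\epsilon_0}+1$, Theorem 4.2 supplies such a pair whose difference is at most $4\epsilon_0$, a contradiction. ∎

## Appendix B: Efficient Approximation

### B.1 From Programs to Networks

A *program* builds real functions on $[0,X]$ one at a time, starting from $1$, $x$ and $u(x)$. Each step applies one of the following operations to earlier functions:

- a linear combination, a product of two functions, or a positive part;
- the real or imaginary part of $e^{v+iv'}$;
- a scan $\int_0^xe^{-\rho(x-y)}v(y)\,dy$ or $\int_x^Xe^{-\rho(y-x)}v(y)\,dy$, with $\rho\ge0$.

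A global integral is the sum of two scans with $\rho=0$.

**Lemma B.1.** *Suppose a program has at most $q$ steps. Suppose that $X$, its coefficients, its rates, and the moduli of all functions and exponentials it computes on a given set of inputs are at most $2^q$. Then a frequency-free ReLU SS-NO of size $Cq^C$ reproduces it to accuracy $2^{-q}$ on that set. The network has one state per scan, with the same rate.*

*Proof.* Within distance one of its exact arguments, each step is $2^{Cq}$-Lipschitz in the supremum norm. It therefore suffices to perform each step to accuracy $2^{-Cq^2}$.

Linear combinations, positive parts and scans are exact layers. Values are carried forward by $v=\sigma(v)-\sigma(-v)$. Multiplication on $[-A,A]^2$, to accuracy $\delta$, is realized by a ReLU network with $O(\log(A/\delta))$ units and weights $O(A^2)$, for $A\ge2$ (Yarotsky, 2017, Proposition 3, after rescaling). For exponentials, use $e^w\approx(1+2^{-J}w)^{2^J}$ with $J=O(q^2)$, and perform the $J$ complex squarings to accuracy $2^{-Cq^3}$. ∎

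**Proof of Proposition 4.5.** We have

$$
\int_0^xe^{(-\rho+i\omega)(x-y)}v(y)\,dy=e^{i\omega x}\int_0^xe^{-\rho(x-y)}e^{-i\omega y}v(y)\,dy,
$$

and likewise for backward scans. The given network is thus a program with the same rates and polynomially many steps in $S$. Its values are bounded as in Section 3.3. Apply Lemma B.1. ∎

### B.2 Proof of Theorems 4.1(a) and 4.3(a)

The first statement follows from the second. Let $p=\lceil C_1\log(1/\epsilon)\rceil$, with $C_1$ large.

**Step 1: periodic resolvents.** For $0<\theta\le1$, let $E_\pm=(1\pm\theta\partial_x)^{-1}$ on the circle. Explicitly,

$$
E_+v(x)=\frac1\theta\int_0^xe^{-(x-y)/\theta}v(y)\,dy+\frac{e^{-x/\theta}}{\theta(1-e^{-X/\theta})}\int_0^Xe^{-(X-y)/\theta}v(y)\,dy .
$$

This takes $O(1)$ program steps, with one scan of rate $1/\theta$ and two of rate zero. The same holds for $E_-$.

The operator $V=2E_+-1$ has inverse $2E_--1$. Its symbol is $w(\xi)=(1-i\xi)/(1+i\xi)$, where $\xi=\theta k$. The $L^1(\mathbb R)$ norm of a kernel is controlled by the $H^1$ norm of its symbol. Applying this to $w^l/(1+i\xi)$ gives

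$$
\|E_+V^l\|_{L^\infty\to L^\infty}\le C(1+|l|),\qquad l\in\mathbb Z .
$$

**Step 2: the semigroup.** For $0<t\le1$, choose a power of two $\theta$ with $\theta\le t^{1/2m}<2\theta$. For $j\in\{0,1\}$, let

$$
g(\xi)=(1+i\xi)(i\xi)^je^{-t\lambda(\xi/\theta)} .
$$

This entire function is bounded by $Ce^{-c(\operatorname{Re}\xi)^2}$ in the strip $|\operatorname{Im}\xi|\le\frac12$, uniformly in $t$. As a function of $w$ on the unit circle, it has the real Fourier coefficients

$$
c_l(t)=\frac1\pi\int_{\mathbb R}g(\xi)\,w(\xi)^{-l}\frac{d\xi}{1+\xi^2}.
$$

Move the contour to $\operatorname{Im}\xi=\frac12\operatorname{sign}l$. There $|w^{-l}|\le\exp\big(-c|l|/(1+(\operatorname{Re}\xi)^2)\big)$, so $|c_l(t)|\le Ce^{-c\sqrt{|l|}}$. Consequently,

$$
\Big\|\partial_x^je^{-tP}-\theta^{-j}\sum_{|l|\le p^3}c_l(t)E_+V^l\Big\|_{L^\infty\to L^\infty}\le C\theta^{-1}e^{-cp^{3/2}} . \tag{8}
$$

**Step 3: one short time step.** Let $\|v_0\|_\infty\le U+1$. Apply the contraction principle to (7), integrating along rays and using (6). This gives $\tau_0\in(0,1]$ and $C_0$ such that the solution $v$ is holomorphic and bounded by $C_0$ on the sector $0<|t|<\tau_0$, $|\arg t|<\pi/4$.

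Set $\tau=T/J$ with $J=\lceil C_2\log^2p\rceil$, where $C_2$ is large enough that $\tau\le\tau_0/2$. Place $p$ Chebyshev points, including the endpoints, on each interval $[2^{-i}\tau,2^{1-i}\tau]$, $1\le i\le p$. Let $\mathcal I$ be piecewise polynomial interpolation at these nodes, extended by zero to $[0,2^{-p}\tau)$.

The norm of $\mathcal I$ is $O(\log p)$. On each interval it approximates $f(v(t))$ to within $Ce^{-cp}$, because this function is bounded and holomorphic on the concentric disc of twice the diameter (Trefethen, 2013, Chapters 8 and 15).

At the nodes, iterate

$$
v^{(0)}=0,\qquad v^{(r+1)}(t)=e^{-tP}v_0+\mathcal D\big[\mathcal If(v^{(r)})\big](t). \tag{9}
$$

On the ball of radius $2C_0$, the Lipschitz constant of this iteration is at most $C\tau^{1/2}\log p$. This is at most $\frac12$ when $C_2$ is large. The exact nodal values satisfy (9) up to $Ce^{-cp}$.

In the integral in (9), discard the lags $t-t'<2^{-p}\tau$. For the remaining lags, and for $e^{-tP}$, substitute (8). By (6) and (8), these changes cost at most $Ce^{-cp}$. Only $O(p)$ values of $\theta$ occur, and the time integrals now act only on scalar coefficients. Each iteration is therefore a program with $p^{O(1)}$ steps.

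By induction, the modified iterates remain in the ball, and their maximal nodal errors satisfy $e_{r+1}\le\frac12e_r+Ce^{-cp}$. After $p$ iterations we have $v(\tau)$ to accuracy $Ce^{-cp}$.

**Step 4: composition.** The exact time-$\tau$ map is $C$-Lipschitz on the ball of radius $U+1$. Composing $J$ steps, for $u_0\in\mathcal K$, gives an error of at most $C^{J+1}e^{-cp}$. This is at most $\epsilon/2$ for large $C_1$, since $J=O(\log^2p)$. The same estimate keeps all intermediate states in that ball.

The program has $p^{O(1)}$ steps. Its rates are at most $2^{Cp}$, and its coefficients and values are at most $X2^{p^{O(1)}}$. Lemma B.1 gives the claimed size. The total damping is at most $Xp^{O(1)}2^{Cp}\le CX\epsilon^{-C}$. ∎

### B.3 Proof of Theorem 4.1(b)

If $\deg f\le1$, then $\mathcal G$ is a Fourier multiplier with at least Gaussian decay. It suffices to retain $O(\log(1/\epsilon))$ modes, and each coefficient is a global integral.

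If $m=1$ and $\deg f=2$, an affine change of $u$ gives $u_t+uu_x=\nu u_{xx}$. Let $\bar u$ be the mean of $u_0$. The Cole–Hopf formula reads

$$
u(T,x)=\bar u-2\nu\,\frac{\partial_xe^{\nu T\partial_x^2}\psi}{e^{\nu T\partial_x^2}\psi}(x-\bar uT),
\qquad
\psi(x)=\exp\Big(-\frac1{2\nu}\int_0^x(u_0-\bar u)\Big).
$$

The function $\psi$ is periodic, lies between two positive constants, and is computed with undamped scans. Truncate the numerator and denominator to $O(\log(1/\epsilon))$ modes. The denominator stays in a fixed compact subset of $(0,\infty)$, so $O(\log(1/\epsilon))$ terms of a geometric series approximate its reciprocal.

In both cases all rates are zero, and Lemma B.1 applies. ∎

## Appendix C: Necessity of Damping

### C.1 Intuitive Explanation

We place small bumps of width $h$ next to each cut. They dissipate almost immediately, but first they interact and leave a trace in the low Fourier modes. The quadratic interaction of disjoint bumps is negligible. The cubic interaction is not, unless a certain rational function reduces to a polynomial, and this happens only for Burgers' equation. Theorem 4.2 then finds a cut at which the network misses the interaction.

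### C.2 The Cubic Interaction

Rescale space so that $X=2\pi$. This preserves the class of equations and the budget, and changes the $C^s$ norm by a constant factor.

Choose a constant $\bar u$ with $|\bar u|\le\frac12$, and with $f'''(\bar u)\ne0$ if $\deg f\ge3$. Write $u=\bar u+v$, and absorb $f'(\bar u)\partial_x$ into $P$. Then

$$
v=e^{-tP}v_0+\mathcal D[f_2v^2+f_3v^3+\cdots]. \tag{10}
$$

On the plane $\xi_1+\xi_2+\xi_3=0$, let $\Omega(\xi)=\sum_i\xi_i^{2m}$. There are two cases.

- **Case I: $f_3\ne0$.** Put $\eta=2m$ and $\Gamma_0=1/\Omega$.
- **Case II: $\deg f=2$ and $m\ge2$.** Put $\eta=4m-1$ and $\Gamma_0=\big(\sum_i\xi_i^{1-2m}\big)/\Omega$.

In both cases, $\gamma=1/(3s+\eta+1)$.

Fix an integer $M$ that is large in terms of $m$ and $s$. A *bump on an interval* is a derivative $\varphi=\psi^{(M)}$, where $\psi$ is real, smooth and compactly supported in that interval. With $\hat\varphi(\xi)=\int\varphi(x)e^{-i\xi x}dx$, define the symmetric trilinear form

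$$
\mathcal T(\varphi_1,\varphi_2,\varphi_3)=\int_{\xi_1+\xi_2+\xi_3=0}\Gamma_0(\xi)\prod_{i=1}^3\hat\varphi_i(\xi_i)\,d\xi_1d\xi_2 .
$$

**Lemma C.1.** *There are bumps $\varphi_-$ on $(-1,0)$ and $\varphi_+$ on $(0,1)$ such that*

$$
\Theta:=\mathcal T(\varphi_-,\varphi_-,\varphi_+)+\mathcal T(\varphi_-,\varphi_+,\varphi_+)\ne0 .
$$

*Proof.* Since we may change the sign of $\varphi_+$, it suffices to make the first term nonzero. Suppose that it always vanishes.

Write $(\xi_1\xi_2\xi_3)^M\Gamma_0=H/\Omega$, where $H$ is a polynomial in $(\xi_1,\xi_2)$. Let $K$ be the distributional Fourier transform of $H/\Omega$ on $\mathbb R^2$. Up to a nonzero constant, $\mathcal T$ pairs $K(x_1-x_3,x_2-x_3)$ with $\psi_1\otimes\psi_2\otimes\psi_3$. By polarization, $K$ vanishes on a nonempty open set.

Away from the origin, $K$ solves the constant-coefficient elliptic equation with symbol $\Omega$. It is therefore real analytic there (Hörmander, 1990, Theorem 8.6.1). Since $\mathbb R^2\setminus\{0\}$ is connected, $K$ is supported at the origin. Thus $H/\Omega$ is a polynomial, and $H$ vanishes at every *complex* zero of $\Omega$ with $\sum_i\xi_i=0$. We now exhibit a zero where it does not.

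In Case I, any zero other than the origin will do. If one coordinate vanished, say $\xi_3$, then $\Omega=2\xi_1^{2m}$ would force $\xi=0$.

In Case II, we also need $\sum_i\xi_i^{1-2m}\ne0$. For $m=2$, take the three cube roots of unity. Then $\Omega=0$ and $\sum_i\xi_i^{-3}=3$.

For $m\ge3$, take $\xi=(ie^{-i\vartheta},-ie^{i\vartheta},-2\sin\vartheta)$, so that

$$
\Omega=2(-1)^m\cos(2m\vartheta)+(2\sin\vartheta)^{2m}.
$$

On $0\le\vartheta\le\pi/(3m)$ we have $2\sin\vartheta<0.7$, and the first term goes from $2(-1)^m$ to $-(-1)^m$. Hence $\Omega$ vanishes at an interior point. At that point,

$$
\Big|\sum_i\xi_i^{1-2m}\Big|\ge0.7^{-5}-2>0 . \qquad ∎
$$

For Burgers' equation the last step fails. When $m=1$, we have $\sum_i\xi_i^{-1}=-\Omega/(2\xi_1\xi_2\xi_3)$, and the factor $\Omega$ cancels.

### C.3 Proof of Theorem 4.1(c)

**The test inputs.** Let $R\ge2$ be a large constant and $c_0$ a small constant, both chosen below. Put $x_j=\pi j/N$, $h=\pi/(NR)$ and $a=c_0h^s$. Define

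$$
v_b(x)=a\sum_{j=1}^Nb_j\Big[\varphi_+\Big(\frac{x-x_{j-1}}h\Big)+\varphi_-\Big(\frac{x-x_j}h\Big)\Big].
$$

Call each function $\varphi_\pm((x-x_j)/h)$ an *atom* with *site* $x_j$. Distinct atoms have disjoint supports. For small $c_0$, the functions $u_b=\bar u+v_b$ form a cell family in $\mathcal K$, with the last cell extended to $2\pi$.

Let $J(v_0)$ be the Fourier coefficient of $v(T)$ at frequency $1$. Let $J_1,J_2,J_3$ be the first three terms of its Taylor series at $v_0=0$, viewed also as symmetric multilinear forms. The implied constants in Steps 1–3 do not depend on $R$ or $c_0$.

**Step 1: the remainder.** We claim that

$$
J(v_b)=J_1(v_b)+J_2(v_b)+J_3(v_b)+O(a^4h^\eta). \tag{11}
$$

The function $v_b$ is $ah^M$ times the $M$-th derivative of a uniformly bounded function. By (6), the linear solution $v^{\rm lin}=e^{-tP}v_b$ satisfies

$$
\|v^{\rm lin}(t)\|_\infty\le Ca\min(1,h^Mt^{-M/2m}).
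$$

Write $L^r$ for $L^r(0,T;L^\infty_x)$. The norms of $v^{\rm lin}$ in $L^\infty$, $L^2$ and $L^1$ are $O(a)$, $O(ah^m)$ and $O(ah^{2m})$, respectively. Moreover, $J-J_1$ is obtained by applying a bounded linear functional on $L^1$ to $f_2v^2+f_3v^3+\cdots$.

In Case I, use the algebra norm $\|\cdot\|_{L^\infty}+h^{-2m}\|\cdot\|_{L^1}$. By (6) and Young's inequality, $\mathcal D$ is bounded in this norm, uniformly in $h$. The solution of (10) is thus a power series in $v^{\rm lin}$, convergent on a ball whose radius is independent of $h$. The argument has norm $O(a)$ and the functional has norm $O(h^{2m})$. The terms of degree at least four therefore contribute $O(a^4h^{2m})$.

In Case II, $t^{-1/2m}$ is square integrable, so $(v,w)\mapsto\mathcal D[vw]$ is bounded from $L^2\times L^2$ to $L^2$. The same power series argument in $L^2$ gives the remainder $O((ah^m)^4)$. This proves (11).

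**Step 2: the quadratic term.** Write $\hat v_k$ for Fourier coefficients on the circle. From (10),

$$
J_2(v,w)=\sum_{k\in\mathbb Z}\Gamma_2(k)\hat v_k\hat w_{1-k},\qquad
\Gamma_2(k)=-if_2e^{-\lambda(1)T}\int_0^Te^{-\mu(k)t}\,dt,
$$

where $\mu(k)=\lambda(k)+\lambda(1-k)-\lambda(1)$. Up to a rapidly decreasing term, $\Gamma_2(k)$ is a multiple of $1/\mu(k)$ for large $|k|$. It therefore has an expansion to any order in powers $k^{-l}$, $l\ge2$, with the same coefficients at $+\infty$ and $-\infty$.

Each series $\sum_{k\ne0}k^{-l}e^{ikx}$ is a polynomial on $(0,2\pi)$. Hence $K_2(x)=\sum_k\Gamma_2(k)e^{ikx}$ has bounded derivatives of every order on $(0,2\pi)$. We also have

$$
J_2(v,w)=(2\pi)^{-2}\iint K_2(y-x)\,e^{-iy}v(x)w(y)\,dx\,dy .
$$

For two distinct atoms, $M$ integrations by parts in $x$ give

$$
J_2(v,w)=O(h^{M+2}). \tag{12}
$$

**Step 3: the cubic term.** The cubic part of the solution of (10) is

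$$
\mathcal D\big[f_3(v^{\rm lin})^3+2f_2^2\,v^{\rm lin}\mathcal D[(v^{\rm lin})^2]\big].
$$

Thus $J_3(v)=\sum_{k_1+k_2+k_3=1}\Gamma(k)\hat v_{k_1}\hat v_{k_2}\hat v_{k_3}$. With $\mu_*=\sum_i\lambda(k_i)-\lambda(1)$, the symmetric symbol is

$$
\Gamma(k)=e^{-\lambda(1)T}\Big[-if_3\int_0^Te^{-\mu_*t}dt-\frac{2f_2^2}3\sum_{i=1}^3(1-k_i)\iint_{\substack{t,t'\ge0\\t+t'\le T}}e^{-\mu(k_i)t-\mu_*t'}dt\,dt'\Big].
$$

This formula makes sense for all real $k$. For shapes $\varphi_1,\varphi_2,\varphi_3\in\{\varphi_-,\varphi_+\}$, define the Schwartz function

$$
F_h(\xi_1,\xi_2)=h^{-\eta}\,\Gamma(\xi/h)\prod_i\hat\varphi_i(\xi_i),\qquad \xi_3=h-\xi_1-\xi_2 .
$$

We claim that, as $h\to0$,

$$
\|F_h\|_{W^{4,1}(\mathbb R^2)}=O(1),\qquad \int F_h\to c_*\,\mathcal T(\varphi_1,\varphi_2,\varphi_3),\qquad c_*\ne0. \tag{13}
$$

In the proof of (13), the exponents denoted by $C'$ depend only on $m$.

First consider the region $\min_i|\xi_i|\le h^{1/2}$. Since $\operatorname{Re}\lambda$ is bounded below on $\mathbb R$, the derivatives of $h^{-\eta}\Gamma(\xi/h)$ of order at most four are $O(h^{-C'}(1+|\xi|)^{C'})$. Each $\hat\varphi_i$ is a Schwartz function that vanishes to order $M$ at zero. For large $M$, this region contributes $o(1)$ to the $W^{4,1}$ norm.

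In the complementary region, for small $h$,

$$
h^{2m}\operatorname{Re}\mu_*\ge c\sum_i\xi_i^{2m},\qquad h^{2m}\operatorname{Re}\mu(\xi_i/h)\ge c\,\xi_i^{2m}.
$$

In particular, $\operatorname{Re}\mu_*$ and $\operatorname{Re}\mu(\xi_i/h)$ are at least $c/h$. Removing the upper limit $T$ from the time integrals therefore changes $F_h$ by $O(e^{-c/h})$ in $W^{4,1}$ on this region. The integrals become $1/\mu_*$ and $1/(\mu(k_i)\mu_*)$.

The quantities $h^{2m}\mu_*$ and $h^{2m}\mu(\xi_i/h)$ are polynomials in $(\xi_1,\xi_2,h)$. At $h=0$ they equal $\nu\Omega$ and $2\nu\xi_i^{2m}$. The modified symbol, multiplied by $h^{-\eta}$, therefore converges almost everywhere to $c_*\Gamma_0$, where

$$
c_*=-\frac{if_3e^{-\lambda(1)T}}{\nu}\quad\text{in Case I},\qquad c_*=\frac{f_2^2e^{-\lambda(1)T}}{3\nu^2}\quad\text{in Case II}.
$$

In Case I, the term with $f_2^2$ disappears because it carries the extra factor $h^{2m-1}$. Derivatives of order at most four are bounded by $C(1+|\xi|)^{C'}(\min_i|\xi_i|)^{-C'}$. After multiplication by $\prod_i\hat\varphi_i$, they have a common integrable majorant when $M$ is large. Dominated convergence proves (13).

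Now take three atoms with these shapes and with sites $y_1,y_2,y_3\in[0,\pi]$. Put $y=(y_1-y_3,y_2-y_3)$. The $i$-th atom has Fourier coefficients $\frac h{2\pi}\hat\varphi_i(hk)e^{-iky_i}$. By Poisson summation, the value of $J_3$ on these atoms is

$$
\frac{h^{\eta+1}e^{-iy_3}}{(2\pi)^3}\sum_{l\in\mathbb Z^2}\hat F_h\Big(\frac{y+2\pi l}h\Big)
=\frac{h^{\eta+1}e^{-iy_3}}{(2\pi)^3}\Big(\hat F_h(y/h)+O(h^4)\Big). \tag{14}
$$

Here we used $|y|_\infty\le\pi$ and the bound $|\hat F_h(z)|\le C(1+|z|)^{-4}$, which follows from (13).

**Step 4: the interaction across a cut.** Take any cut $x_j$ with $1\le j<N$. Let $\alpha,\alpha'$ be prefixes of length $j$ with different last letters. Let $\beta,\beta'$ be suffixes of length $N-j$ with different first letters. Set

$$
\Delta=J(v_{\alpha\beta})-J(v_{\alpha'\beta})-J(v_{\alpha\beta'})+J(v_{\alpha'\beta'}).
$$

Expand $J_1,J_2,J_3$ in atoms. Every term whose atoms lie on one side of the cut cancels. Every other term of degree $r$ has coefficient $0$ or $\pm a^r$. The surviving terms are of three kinds.

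- **Quadratic terms.** By (12), they contribute $O(a^2N^2h^{M+2})=O(a^2h^M)$.
- **Cubic terms with all sites at $x_j$.** They involve only the two atoms adjacent to the cut, and all have the same nonzero coefficient $\pm a^3$. By (13) and (14), their sum has modulus $3(2\pi)^{-3}a^3h^{\eta+1}(|c_*\Theta|+o(1))$.
- **Other cubic terms.** Their sites span an interval of length $qRh$ that contains $x_j$, for an integer $q\ge1$. There are $O(q^2)$ such triples for each $q$. By (14), they contribute at most

$$
Ca^3h^{\eta+1}\Big(\sum_{q\ge1}q^2(qR)^{-4}+N^3h^4\Big)\le Ca^3h^{\eta+1}(R^{-4}+h).
$$

Since $s\ge1$, the remainder in (11) is at most $Cc_0a^3h^{\eta+1}$. Choose $R$ large and then $c_0$ small. As $M>s+\eta+1$, we obtain, for all large $N$,

$$
|\Delta|\ge c\,a^3h^{\eta+1}\ge c_1N^{-1/\gamma}, \tag{15}
$$

uniformly in the cut and in the four words.

**Conclusion.** Let $\Psi$ have error at most $\epsilon$, and take $N=\lfloor(c_1/(9\epsilon))^\gamma\rfloor$. For small $\epsilon$, (15) gives $|\Delta|\ge9\epsilon$.

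Suppose that $N>6\mathcal B_\epsilon+1$. Theorem 4.2 supplies a cut and four words for which

$$
\|\Psi(u_{\alpha\beta})-\Psi(u_{\alpha'\beta})-\Psi(u_{\alpha\beta'})+\Psi(u_{\alpha'\beta'})\|_\infty\le4\epsilon .
$$

The same combination of values of $\mathcal G$ then has norm at most $8\epsilon$. Its first Fourier coefficient is $\Delta$, so $|\Delta|\le8\epsilon$, a contradiction. Hence $\mathcal B_\epsilon\ge(N-1)/6\ge c\epsilon^{-\gamma}$. ∎

## Appendix D: Limitations

The results concern worst-case approximation. They do not show that training finds the efficient networks, and they do not predict the size of the gaps seen on a particular dataset. The exponent $\gamma$ is small, and we do not claim that it is optimal. The continuum theorems are one-dimensional. In higher dimensions we prove only the grid bound of Proposition 4.4.
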